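\documentclass[a4paper,10pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\textup{\textsc{Opt}}}
\newcommand{\alg}{\textup{\textsc{Alg}}}
\newcommand{\Pm}{\ensuremath{\textup{Pm}||C_{\max}}}
\newcommand{\Qm}{\ensuremath{\textup{Qm}||C_{\max}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\DeclareMathOperator{\conf}{conf}
\DeclareMathOperator{\half}{half}
\DeclareMathOperator{\add}{add}

\title{A Short Construction of Competitive-Ratio Approximation Schemes
for Online-List Makespan Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
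We study deterministic online makespan minimization on an arbitrary but fixed
number of identical or uniformly related machines, with jobs revealed in a
list. Megow and Wiese, and independently Chen, Ye, and Zhang, showed how to
compute the optimal competitive ratio to any precision, together with an online
algorithm that nearly attains it. We give a short, self-contained proof of this
theorem. It records only the algorithm's load vector and the set of all load
vectors achievable offline, both rounded down to a common unit. This record can
be updated exactly, and a single lemma on rounding the input then reduces the
problem to a finite search.
\end{abstract}

\section{Introduction}

Makespan minimization in the \emph{online-list} model is a basic problem of
online scheduling. There are $m$ machines, where $m$ is arbitrary but fixed.
An instance is a finite list $I=(p_1,\dots,p_n)$ of positive integer job sizes.
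An online algorithm has to choose a machine for job~$j$, once and for all,
knowing only $p_1,\dots,p_j$. The \emph{load} of a machine is the total size of
its jobs. On identical machines (\Pm) the makespan is the largest load. On
uniformly related machines (\Qm) each load is first divided by the speed
$s_i>0$ of its machine; the speeds are known from the start.

All algorithms in this paper are deterministic. Let $\alg(I)$ be the makespan
that an online algorithm $\alg$ produces on~$I$, and let $\opt(I)$ be the
smallest makespan of any schedule. The algorithm is \emph{$\rho$-competitive}
if $\alg(I)\le\rho\cdot\opt(I)$ for all instances on $m$ machines. We write
$\rho_{\alg}(m)$ for the infimum of these~$\rho$, and $\rho^*(m)$ for the
infimum of $\rho_{\alg}(m)$ over all online algorithms. The following notion is
due to G\"unther, Maurer, Megow, and Wiese~\cite{GMMW}. We state it for
given~$m$, which is the form established in~\cite{MW}.

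\begin{defn}
A \emph{competitive-ratio approximation scheme} takes $m$ and a rational
$\eps\in(0,1]$ as input. It outputs an online algorithm $\alg$ and a number
$\rho'$ such that
\[
\rho_{\alg}(m)\le(1+\eps)\rho^*(m)
\qquad\text{and}\qquad
\rho'\le\rho^*(m)\le(1+\eps)\rho'.
\]
\end{defn}

\subsection{Related Work}

On identical machines, Graham's ratio $2-1/m$~\cite{Graham} cannot be improved
for $m\le3$~\cite{FKT}. Already $\rho^*(4)$ is unknown: it lies between
$14350/8283$~\cite{Janke} and $26/15$~\cite{CVW}. The worst case over all $m$
lies between $1.88$~\cite{Rudin} and $1.9201$~\cite{FW}.

The first competitive-ratio approximation schemes concerned jobs released over
time~\cite{GMMW}. Megow and Wiese~\cite{MW} obtained schemes for \Pm\ and \Qm\
in the online-list model. They round sizes geometrically, use container jobs to
limit the number of jobs of each size, and discard jobs that have become
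irrelevant. They then show that an algorithm may treat equivalent histories
alike, and they enumerate and evaluate all such algorithms.

Chen, Ye, and Zhang~\cite{CYZ} independently gave a scheme based on a game
between scheduler and adversary. Their states count the jobs of each rounded
size on each machine. A case analysis shows that these states keep tracking the
true schedule under rescaling, and a potential argument shows that the values
of the finite-horizon games stabilize. On identical machines their running time
is polynomial in $m$ for fixed~$\eps$. Their method also covers a fixed number
of unrelated machines.

Lhomme, Catusse, and Brauner~\cite{LCB} proved that the values of discretized
games converge to the optimal ratio of online bin stretching. In that problem
the optimal makespan is known in advance, so the scale never changes.

\subsection{Our Results}

We give a new proof of the theorems of~\cite{MW}: for every $m$, both \Pm\ and
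\Qm\ have a competitive-ratio approximation scheme. On related machines our
guarantees hold for each speed vector separately, and also for the worst case
over all speed vectors. The contribution is the simplicity of the argument. We
do not recover the running time of~\cite{CYZ}.

Both earlier schemes describe a schedule by its jobs, so they must deal with
jobs that are large at first and negligible later. Our configurations contain
only load vectors, rounded down to multiples of a unit~$u$. Rounding down
commutes with adding a multiple of~$u$, and rounding first to $u$ and then to
$2u$ is the same as rounding to $2u$ directly. Hence no error accumulates, and
every online algorithm, without modification, yields a solution of one finite
problem. Size classes, irrelevant jobs, representatives of equivalence classes,
and convergence of game values are no longer needed.

Several ingredients are borrowed. The reservations in
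Section~\ref{sec:rounding} are a variant of the containers of~\cite{MW} and of
the treatment of small jobs in~\cite{CYZ}. They are closest to the simulation
in~\cite{LCB}, which also rounds items up, fills the resulting gaps with small
items, and separates small from large at the square root of the precision.
Greedy insertion of small jobs is standard~\cite{HoSh}. The set of achievable
load vectors is the state of the classical offline dynamic program~\cite{HoSa},
and it serves here as a work function, cf.~\cite{BLS}. Our closed sets are the
usual certificates for winning a safety game; a game with a geometrically
growing scale is also the basis of~\cite{CYZ}. Considering the configurations
that a given algorithm can reach, and moving the work of slow machines to the
fastest one, are ideas from~\cite{MW}.

\paragraph{Outline of the paper.}
Section~\ref{sec:identical} contains the complete proof for identical machines.
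Section~\ref{sec:related} adds speeds, and Section~\ref{sec:conclusion}
discusses what the construction leaves open.

\section{Identical Parallel Machines}
\label{sec:identical}

We first round the input online, and then describe online algorithms by subsets
of a finite set. Throughout this section, let $\delta:=1/\ceil{6m/\eps}$.

For a list $J$ of positive sizes, not necessarily integral, let $p(J)$ be its
total size and $L(J)\subseteq\mathbb{R}^m_{\ge0}$ the set of load vectors of
all its schedules. The empty list has $L(J)=\{0\}$. Appending a job of size $p$
gives the list $J\circ p$. We denote the unit vectors by $e_1,\dots,e_m$ and
their sum by~$\one$. Floors and inequalities of vectors are meant
coordinatewise.

The makespan of a load vector $z$ is $\|z\|:=\max_i z_i$, so
$\opt(J)=\min_{z\in L(J)}\|z\|$. We use only the following properties of the
makespan, where $z,z'\in\mathbb{R}^m_{\ge0}$ and $c\ge0$:
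\begin{gather}
\|cz\|=c\|z\|,\qquad
z'\le z+c\one\ \Longrightarrow\ \|z'\|\le\|z\|+c,\label{eq:norm}\\
p(J)\le m\cdot\opt(J).\label{eq:volume}
\end{gather}

\subsection{Rounding at $1+\eps$ loss}
\label{sec:rounding}

The following procedure schedules an instance $I$ while building and scheduling
a second list~$I'$, whose jobs we call \emph{reservations}. Let $\ell$ and $a$
be the current load vectors of the real jobs and of the reservations,
respectively. The \emph{free space} of machine $i$ is $a_i-\ell_i$. The
procedure starts with $I'$ empty and with the unit $u:=\delta^2p_1$. It handles
job $j$ as follows.
\begin{enumerate}
\item While $2u\le\delta^2(p_1+\dots+p_j)$, double $u$.
\item If every machine has free space less than $p_j$, append a reservation of
size $\ceil{p_j/u}\,u$ to $I'$ and place it on some machine.
\item Assign job $j$ to the first machine with free space at least $p_j$.
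\end{enumerate}
Step~2 ensures that Step~3 is possible. After each job, if $P$ denotes the
total size of the real jobs so far, then
\begin{equation}\label{eq:unit}
\ell\le a\qquad\text{and}\qquad \delta^2P/2<u\le\delta^2P .
\end{equation}
We specify the machine in Step~2 later. The next lemma holds for all choices.

\begin{lemma}\label{lem:round}
After the procedure has handled a nonempty instance $I$ of total size $P$,
\[
\textup{(a)}\quad p(I')\le(1+2m\delta)P,
\qquad\qquad
\textup{(b)}\quad \opt(I')\le\opt(I)+4\delta P.
\]
\end{lemma}

\begin{proof}
Call a job $j$, and its reservation if it makes one, \emph{large} if
$p_j>\delta P$ and \emph{small} otherwise. Since $1/\delta$ is an integer, at
most $1/\delta-1$ jobs are large. The unit never exceeds $\delta^2P$, so each
reservation exceeds the size of its job by less than $\delta^2P$.

(a) The difference $p(I')-P$ is the total free space at the end. Handling a job
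increases the total free space only if the job makes a reservation, and then by
less than $\delta^2P$. Consider the moment just before the last small
reservation is made, or the start if there is none. At that moment every
machine has free space less than $\delta P$. From then on at most $1/\delta$
reservations are made. Hence
$p(I')-P\le m\delta P+\delta P\le2m\delta P$.

(b) Take an optimal schedule for $I$, with load vector~$z$. Put each large
reservation on the machine that this schedule uses for its job. Machine $i$
then has load at most $z_i+\delta P$. Add the small reservations one at a time,
each to a machine $i$ whose current load is at most $z_i+2\delta P$. Such a
machine exists because $p(I')\le\sum_i(z_i+2\delta P)$ by~(a). A small
reservation has size at most $2\delta P$, so the final load vector is at most
$z+4\delta P\one$. Now apply~\eqref{eq:norm}.
\end{proof}

\subsection{Online Algorithms and Closed Sets}

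A \emph{configuration} is a pair $(x,K)$, where $K\subseteq\mathbb{Z}^m_{\ge0}$
is finite and $x\in K$. It is \emph{bounded} if $K\subseteq\{0,\dots,N\}^m$,
where $N:=4/\delta^2$. A list $J$, a load vector $a\in L(J)$, and a unit $u>0$
define the configuration
\[
\conf(J,a,u):=\bigl(\floor{a/u},\ \{\floor{z/u}:z\in L(J)\}\bigr).
\]
For a positive integer $q$ and a machine $i$, define
\begin{align*}
\half(x,K)&:=\bigl(\floor{x/2},\ \{\floor{y/2}:y\in K\}\bigr),\\
\add_{q,i}(x,K)&:=\bigl(x+qe_i,\ \{y+qe_k:y\in K,\ 1\le k\le m\}\bigr).
\end{align*}
Every real number $r$ satisfies $\floor{\floor{r}/2}=\floor{r/2}$ and
$\floor{r}+q=\floor{r+q}$. Therefore
\begin{align}
\half\bigl(\conf(J,a,u)\bigr)&=\conf(J,a,2u),\label{eq:half}\\
\add_{q,i}\bigl(\conf(J,a,u)\bigr)&=\conf(J\circ qu,\ a+qu\,e_i,\ u).
\label{eq:add}
\end{align}

\begin{defn}\label{def:closed}
A set $W$ of bounded configurations is \emph{closed} if it contains $(0,\{0\})$
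and every $C\in W$ satisfies the following.
\begin{itemize}
\item[\textup{(i)}] $\half(C)\in W$.
\item[\textup{(ii)}] For each positive integer $q$ such that
$\add_{q,1}(C),\dots,\add_{q,m}(C)$ are bounded, at least one of them belongs
to~$W$.
\end{itemize}
The \emph{value} of $W$ is the least $\rho\ge1$ such that
$\|x\|\le\rho\,(\|y\|+1)$ for all $(x,K)\in W$ and $y\in K$.
\end{defn}

There are finitely many bounded configurations, and the set of all of them is
closed. Condition~(ii) concerns only $q\le N$. So we can compute a closed set
$W^*$ of minimum value by enumeration. Let $\rho'$ be its value, a rational
number. The next two lemmas show that $\rho'$ approximates $\rho^*(m)$.

\begin{lemma}\label{lem:lower}
If there is a $\rho$-competitive online algorithm, then $\rho'\le\rho$.
\end{lemma}

\begin{proof}
Let $a(I)$ be the load vector that the algorithm produces on~$I$. Let $W$
consist of all bounded configurations of the form $\conf(I,a(I),u)$, where $I$
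is an instance and $u$ is a positive integer.

The set $W$ is closed. The empty instance gives $(0,\{0\})$. Condition~(i)
follows from~\eqref{eq:half}, since halving preserves boundedness. For~(ii),
note that $I\circ qu$ is again an instance. The algorithm is online, so
$a(I\circ qu)=a(I)+qu\,e_i$ for some~$i$, and~\eqref{eq:add} applies.

To bound the value, let $(x,K)=\conf(I,a(I),u)\in W$ and $y\in K$, say
$y=\floor{z/u}$ with $z\in L(I)$. By~\eqref{eq:norm},
\[
u\|x\|\le\|a(I)\|\le\rho\cdot\opt(I)\le\rho\|z\|\le\rho u\,(\|y\|+1).
\]
Since $\rho\ge1$, the value of $W$ is at most~$\rho$.
\end{proof}

\begin{lemma}\label{lem:upper}
From $W^*$ one can construct a $(1+\eps)\rho'$-competitive online algorithm.
\end{lemma}

\begin{proof}
The algorithm $\alg$ runs the procedure of Section~\ref{sec:rounding} and keeps
$C:=\conf(I',a,u)$ in~$W^*$. Initially $C=(0,\{0\})$. Each doubling in Step~1
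keeps $C$ in $W^*$, by~\eqref{eq:half} and~(i).

Suppose that job $j$ makes a reservation of size $qu$ in Step~2. Apply
Lemma~\ref{lem:round}(a) to the first $j$ jobs, with the new reservation placed
anywhere. With $2m\delta\le1$ and~\eqref{eq:unit}, this gives
\[
p(I'\circ qu)\le2(p_1+\dots+p_j)<Nu .
\]
So by~\eqref{eq:add} all configurations $\add_{q,i}(C)$ are bounded, and
by~(ii) one of them belongs to~$W^*$. The algorithm places the reservation on
the first such machine~$i$, which keeps $C$ in~$W^*$. Step~3 does not
change~$C$.

Let $(x,K)$ be the configuration after a nonempty instance $I$ of total
size~$P$. Rounding down an optimal load vector of $I'$ gives some $y\in K$ with
$u\|y\|\le\opt(I')$. By~\eqref{eq:norm}, \eqref{eq:unit}, and the definition of
$\rho'\ge1$,
\[
\alg(I)=\|\ell\|\le\|a\|\le u\|x\|+u\le\rho'(u\|y\|+u)+u
\le\rho'\bigl(\opt(I')+2u\bigr).
\]
Finally, Lemma~\ref{lem:round}(b), the bound $u\le\delta P$,
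and~\eqref{eq:volume} give
\[
\opt(I')+2u\le\opt(I)+6\delta P\le(1+6m\delta)\opt(I)\le(1+\eps)\opt(I).
\qedhere
\]
\end{proof}

Together, the two lemmas yield
\begin{equation}\label{eq:chain}
\rho'\le\rho^*(m)\le\rho_{\alg}(m)\le(1+\eps)\rho'\le(1+\eps)\rho^*(m),
\end{equation}
which proves the main theorem.

\begin{theorem}
For every number $m$ of machines, \Pm\ in the online-list model has a
competitive-ratio approximation scheme.
\end{theorem}

Lemma~\ref{lem:lower} uses only integer sizes, while Lemma~\ref{lem:upper}
never uses integrality. The theorem therefore also holds for positive rational
or real job sizes, in the latter case with exact arithmetic on the input.

\section{Uniformly Related Machines}
\label{sec:related}

For a speed vector $s=(s_1,\dots,s_m)$, let $\opt_s$, $\rho_{\alg}(s)$, and
$\rho^*(s)$ refer to machines with these speeds. As the algorithm knows the
speeds, the optimal ratio for $m$ related machines is
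$\rho^*(m)=\sup_s\rho^*(s)$. Multiplying all speeds by a common factor changes
no competitive ratio. For a single speed vector, the previous proof applies
directly.

\begin{prop}\label{prop:fixed}
Given a rational speed vector $s$ and a rational $\eps\in(0,1]$, one can
compute a number $\rho'(s)\le\rho^*(s)$ and an online algorithm that is
$(1+\eps)\rho'(s)$-competitive for~$s$.
\end{prop}

\begin{proof}
Scale the speeds so that $\min_i s_i=1$, and let $S:=\sum_i s_i\ge m$. The
makespan $\|z\|:=\max_i z_i/s_i$ is rational on integer vectors. It
satisfies~\eqref{eq:norm}, and it satisfies~\eqref{eq:volume} with $S$ in place
of~$m$. Set $\delta:=1/\ceil{6S/\eps}$, so that still $2m\delta\le1$. The proofs
of Lemmas~\ref{lem:round}, \ref{lem:lower}, and~\ref{lem:upper} are unchanged,
except that $6m\delta$ becomes $6S\delta$ in the last line of the proof of
Lemma~\ref{lem:upper}.
\end{proof}

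To treat all speed vectors at once, we round them to a finite grid. Let
$\eta:=1/\ceil{7m/\eps}$ and $\lambda:=1+m\eta$. Since $m\eta\le1$, we have
$\lambda^3\le1+7m\eta\le1+\eps$. From now on, scale and order the speeds so that
$1=s_1\ge\dots\ge s_m>0$.

\begin{lemma}\label{lem:speeds}
Let $t$ arise from $s$ by rounding each speed up to a multiple of~$\eta^2$. A
$\rho$-competitive online algorithm for either of these two vectors can be
turned into a $\lambda\rho$-competitive online algorithm for the other.
\end{lemma}

\begin{proof}
Call machine $i$ \emph{slow} if $s_i\le\eta$. Both $1$ and $\eta$ are multiples
of~$\eta^2$, so $t_1=1$ and every slow machine has $t_i\le\eta$. Every other
machine has $t_i\le s_i+\eta^2\le(1+\eta)s_i$.

Take a schedule with makespan $T$ under $t$, and redirect all jobs of slow
machines to machine~$1$. Under $s$, machine~$1$ now finishes by time
$(1+m\eta)T$ and every other machine by time $(1+\eta)T$. Thus the makespan is
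at most $\lambda T$. Together with $s\le t$, this shows
$\opt_t(I)\le\opt_s(I)\le\lambda\opt_t(I)$.

The redirection can be done online. Applied to a $\rho$-competitive algorithm
for $t$, it gives makespan at most
$\lambda\rho\,\opt_t(I)\le\lambda\rho\,\opt_s(I)$ under~$s$. Conversely, the
assignment made by a $\rho$-competitive algorithm for $s$ has makespan at most
$\rho\,\opt_s(I)\le\lambda\rho\,\opt_t(I)$ under~$t$.
\end{proof}

\begin{theorem}
For every number $m$ of machines, \Qm\ in the online-list model has a
competitive-ratio approximation scheme. Moreover, for every speed vector $s$,
the computed algorithm satisfies $\rho_{\alg}(s)\le(1+\eps)\rho^*(s)$, and the
scheme determines $\rho^*(s)$ within a factor $1+\eps$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:fixed}, with accuracy $m\eta$, to each of the
finitely many vectors $1=t_1\ge\dots\ge t_m>0$ of multiples of~$\eta^2$. Given
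speeds $s$, the algorithm $\alg$ rounds them to $t$ and runs the algorithm
for~$t$, converted by Lemma~\ref{lem:speeds}. That lemma also gives
$\rho^*(t)\le\lambda\rho^*(s)$. Hence
\[
\rho'(t)/\lambda\ \le\ \rho^*(s)\ \le\ \rho_{\alg}(s)\ \le\ \lambda^2\rho'(t)
\ \le\ (1+\eps)\,\rho'(t)/\lambda .
\]
This proves the claims for each~$s$. Every grid vector is its own rounding, so
taking the supremum over $s$ gives~\eqref{eq:chain} with
$\rho':=\max_t\rho'(t)/\lambda$.
\end{proof}

\section{Conclusion and Further Research}
\label{sec:conclusion}

For a fixed number of identical or related machines, rounded load vectors carry
enough information to approximate the optimal competitive ratio. One closed set
of minimum value provides both the lower bound and the online algorithm.

The construction is far from practical. There are up to
$(N+1)^m\,2^{(N+1)^m}$ bounded configurations, with $N=O(m^2/\eps^2)$ on
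identical machines. It would be useful to have an equally short proof that
achieves the polynomial dependence on $m$ of~\cite{CYZ}. Also, as in~\cite{MW},
each $m$ is treated separately. Our argument does not answer the question,
raised there, of approximating $\sup_m\rho^*(m)$.

\end{document}
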